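# Exponent Bits Are Exponentially Expensive: Tight Bounds for Floating-Point Strong Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) says that a large random network can be pruned, without training, to reproduce any smaller target. For weights on a uniform grid, Kumar and Natale obtain an overparameterization factor proportional to the number of bits per weight. We show that this rule cannot be extended to floating point. In a format with $p$ significand bits and $R$ exponent values, a weight occupies $p+\log R+O(1)$ bits. Nevertheless, a two-layer random network needs a factor $\Omega\big((p+R)/\log(2+R/p)\big)$ to represent wide layers, either exactly or to the relative accuracy of the format. This is exponential in the number of exponent bits. For well-conditioned tickets, the same bound holds at every depth and for arbitrary real weights, and we give a construction that attains it. We also determine how the optimal factor depends on the amount of cancellation allowed. The main tool is an entropy bound for subset sums of arbitrary vectors.

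## 1 Introduction

Pruning and quantization are two standard ways to make a neural network cheaper. The theory of the SLTH measures the power of pruning by asking how many random weights are needed per weight of the target. We call this ratio the *overparameterization factor*. Reductions to the Random Subset Sum Problem (RSSP) show that a logarithmic factor suffices for a given absolute error [4].

Kumar and Natale [1] treat approximate and exact representation together. For weights on a grid of spacing $\delta$, their factor is $\log\frac{1+\delta}{\epsilon+\delta}$, essentially the number of bits to be reproduced. Their theorems concern uniform grids, but their experiments apply the same rule to FP8, treating an 8-bit float as an integer of magnitude at most $2^7$. This raises the question of whether the theorems can be improved to cover floating-point formats at the same cost per bit.

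Counting masks, the method behind the lower bounds of [2, 4], leaves this possibility open. With $p$ significand bits and $R$ exponent values, it requires only a factor $\Omega(p+\log R)$. A single subset sum is known to be inefficient at producing many different scales [11, 12]. A network has more freedom, since it can multiply along paths and share neurons among many target weights.

| Source | Target weights | Lower bound | Upper bound |
|---|---|---|---|
| [4] | real, absolute error $\epsilon$ | $\log(1/\epsilon)$ | $\log(d/\epsilon)$ |
| [1, 2] | uniform grid, $p$ bits | $p$ | $p+\log d$ |
| Counting | floating point | $p+\log R$ | |
| Here: two random layers | floating point | $\frac{p+R}{\log(2+R/p)}$ | $p+R$ |
| Here: any depth, $\kappa=2^{C(p+R)}$ | floating point | $\frac{p+R}{\log(2+R/p)}$ | $\frac{p+R}{\log(2+R/p)}$ |
| Here: any depth, $\kappa=2^p$ | floating point | $p+R$ | $p+R$ |

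*Table 1: Overparameterization factors for a $d\times d$ target layer, up to constants. The condition number $\kappa$ is defined in Section 4. The last three rows take $p\ge\log(dR)$ and $d$ at least a fixed polynomial in $p+R$.*

**Our contributions.** We show that the cost of floating-point weights is governed by the number of exponent values.

**Theorem** (Informal version of Theorems 2–4). *Fix the format and $\ell$, and let $d$ be large. A network of any depth that contains a well-conditioned ticket for every target with $\ell$ layers of width $d$ has*
$$\Omega\Big(\ell d^2\,\frac{p+R}{\log(2+R/p)}\Big)$$
*weights, and this is optimal. For $\ell=1$ and two random layers, no conditioning hypothesis is needed.*

The results go beyond earlier work in three ways:

1. In the number of exponent bits, the lower bounds are exponentially larger than the counting bound.
2. For well-conditioned tickets, they hold for every initialization and depth, and they grow with the depth of the target.
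3. If a ticket may lose only $p$ bits to cancellation, and $p\ge\log(\ell dR)$, then the optimal factor for wide targets is $\Theta(p+R)$. A random network of depth $2\ell$ attains it.

**Paper organization.** Section 2 discusses earlier work. Section 3 states the subset sum bound, and Section 4 applies it to networks and gives the matching constructions. Section 5 concludes. Full proofs are in Appendices A–C.

## 2 Related Work

Malach et al. [3] proved the SLTH with polynomial overparameterization. Pensia et al. [4] and Orseau et al. [5] made the dependence on the error logarithmic. The initialization in [5] is spread over many scales, but the guarantee concerns absolute error. Finite precision was studied for binary networks in [6] and for uniform grids in [1, 2].

The lower bounds for weight pruning in [2, 4] compare the number of masks with the number of distinguishable targets. Stronger bounds are known when only whole neurons may be removed [7], whereas we allow arbitrary masks. Work on the expressive power of floating-point networks, such as [8], lets the weights depend on the target.

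The use of numerical stability to obtain complexity lower bounds goes back to Miller [15]. Our argument for deep networks adapts two further ideas. One is the use of matrices without large nonzero rectangles in monotone circuit complexity [16]. The other is the error identity behind adjoint correction [17].

**Subset sums.** The RSSP bounds used in this literature come from Lueker [9], with a simpler proof in [10] and a discrete version in [1]. Moulton [11] studied small sets whose subset sums contain a geometric progression. A lemma of Goemans shows that $N$ reals have subset sums at only $O(N\log N)$ binary scales. Goldmann showed this to be tight using a construction of Håstad [13]; see [12]. The order $R/\log R$ is therefore known for a single power of two. Our lower bound is a high-dimensional, average-case form of this phenomenon. Our deterministic construction uses Fourier characters, in the tradition of [13] and of coin weighing [14].

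## 3 Floating-Point Subset Sum

Logarithms are in base 2, and $c,C$ denote positive absolute constants. Fix integers $p,R\ge1$, and let $\delta=2^{-p}$ and $S_\delta=\{-1,-1+\delta,\dots,1\}$. The floating-point numbers in $[-1,1]$, with gradual underflow, are
$$F=\bigcup_{r=0}^{R-1}2^{-r}S_\delta=\{z2^t\mu:\ z,t\in\mathbb Z,\ |z|\le2^p,\ 0\le t<R\},\qquad \mu=2^{-(p+R-1)}.$$
Thus $|F|=(R+1)2^p+1$, and $R=1$ gives the grid of [1]. For $B\ge0$, define
$$\Phi(B)=\frac{p+R}{\log(2+B/p)}.$$
For $B\le R$ we have $p\le\Phi(R)\le\Phi(B)\le p+R$.

**Definition 1.** An *instance* is an affine map $\mathbf y(\mathbf s)=\mathbf A\mathbf s+\mathbf b$ from $\{0,1\}^N$ to $\mathbb R^n$. A vector $\mathbf s$ *matches* a nonnegative $\mathbf w\in F^n$ if
$$|y_j(\mathbf s)-w_j|\le\tfrac14\max\{\delta w_j,\mu\}\quad\text{for all }j.$$
The match is *$\kappa$-bounded* if $s_e|A_{je}|\le\kappa w_j$ for all $j,e$.

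**Theorem 1.** *There is a distribution $\nu$ on the nonnegative elements of $F$, with $\nu(0)=1/2$, such that the following holds for every instance and for $\mathbf w\sim\nu^n$.*

*(a) If $N\le10^{-4}n\,\Phi(R)$, then $\mathbf w$ has a match with probability at most $3\cdot2^{-n/400}$.*

*(b) If $\kappa\ge1$ and $N\le10^{-4}n\,\Phi(\log(\kappa N))$, then $\mathbf w$ has a $\kappa$-bounded match with probability at most $3\cdot2^{-n/400}$.*

We need an exponentially small probability because a network can choose among exponentially many instances after seeing the target.

*Proof sketch.* Each nonzero coordinate of $\mathbf w$ carries $\Theta(p)$ random bits at a random scale. Let $\mathbf U$ be uniform on $\{1,\dots,L\}^N$. The entropy of $\mathbf A\mathbf U$ is at most $N\log L$, so its digits at a random scale are usually predictable from coarser information. Adding a match $\mathbf s$ to $\mathbf U$ shifts those digits by the target. An observer of $\mathbf U+\mathbf s$ could therefore learn much of $\mathbf w$. However, $\mathbf U+\mathbf s$ carries only $O(N/L)$ bits about $\mathbf s$. See Appendix A. ∎

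## 4 Floating Point and SLTH

All networks are fully connected, have no biases, and use $\sigma(x)=\max\{0,x\}$. Let $\mathcal F_{d,\ell}$ be the class of targets
$$f(\mathbf x)=\mathbf W_\ell\,\sigma(\cdots\sigma(\mathbf W_1\mathbf x)),\qquad \mathbf W_i\in F^{d\times d}.$$
A pruning $\hat g$ of a network $g$ replaces each weight matrix $\mathbf M_i$ by $\mathbf S_i\odot\mathbf M_i$, where $\mathbf S_i$ is binary. Absolute values and inequalities between vectors or matrices are entrywise.

We begin with the architecture of [1], which uses two random layers for one target layer. Accuracy is measured by the usual componentwise criterion for a matrix–vector product [18].

**Theorem 2.** *Let $d\ge2$, and let $g(\mathbf x)=\mathbf M_2\sigma(\mathbf M_1\mathbf x)$ have $d$ inputs, $d$ outputs and $m$ hidden neurons. Suppose the entries of $\mathbf M_1$ are independent, and each takes any given nonzero value with probability at most $q=1/\max\{2^p,R\}$. The matrix $\mathbf M_2$ is arbitrary. If*
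$$m\le c\,d\,\min\{\Phi(R),\ d/\log^2d\},$$
*then with probability at least $1-d^{-2}$ there is a $\mathbf W\in F^{d\times d}$ for which no pruning satisfies*
$$|\hat g(\mathbf x)-\mathbf W\mathbf x|\le\tfrac\delta4\,|\mathbf W|\,|\mathbf x|\quad\text{for all }\mathbf x.\tag{1}$$

The hypothesis covers the uniform distribution on $F$ and every continuous distribution. The conclusion excludes exact representation in particular.

For deeper networks we measure cancellation. At an input $\mathbf x$, call a path *active* if all its hidden neurons have positive preactivation. The *value* of a path is the product of its weights. For a network $h$, define three matrices by summing over the active paths from input $j$ to output $i$:

- $J_h(\mathbf x)_{ij}$ sums their values. It is the Jacobian for almost every $\mathbf x$.
- $\bar J_h(\mathbf x)_{ij}$ sums their absolute values.
- $J_h^e(\mathbf x)_{ij}$ sums the values of those that use the edge $e$.

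**Definition 2.** A pruning $\hat g$ is an *$(\epsilon,\kappa)$-ticket* for $f$ if, for almost every $\mathbf x$ and every edge $e$,
$$|J_{\hat g}-J_f|\le\epsilon\bar J_f\qquad\text{and}\qquad|J^e_{\hat g}|\le\kappa\bar J_f.$$

An exact representation satisfies the first condition with $\epsilon=0$. The target itself satisfies the second with $\kappa=1$. Section 4.2 discusses this definition.

**Theorem 3.** *Let $d\ge4$, $\kappa\ge1$ and $B=\min\{R,\log(\kappa d)\}$. Let $g$ be a network of any depth with $N$ arbitrary real weights. If $g$ contains a $(\delta/8,\kappa)$-ticket for every $f\in\mathcal F_{d,\ell}$, then*
$$N\ge c\,d^2\min\Big\{\ell\,\Phi(B),\ \frac{d}{(p+\log(\kappa dR))\log d}\Big\}.$$

**Theorem 4.** *Consider $2\ell$-layer networks in which $\mathbf M_{2i-1}$ is $dn\times d$ and $\mathbf M_{2i}$ is $d\times dn$.*

*(a) Let $K=\lceil(p+R-1)/p\rceil$. Draw all weights independently, uniformly from $S_\delta$ in odd layers and uniformly from $\{\pm\delta^t:0\le t<K\}\subseteq F$ in even layers. With probability at least*
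$$1-8K\ell d^2\,4^p\exp(-n/(192K)),$$
*the network contains a $(0,2^p)$-ticket for every $f\in\mathcal F_{d,\ell}$.*

*(b) For every $0\le B\le R$, there is a network with $n\le C\,\Phi(B)$ that contains a $(0,2^{C(p+B)})$-ticket for every $f\in\mathcal F_{d,\ell}$.*

**Corollary 1.** *Let $N^*$ be the least number of weights in a network, of any depth, containing a $(0,\kappa)$-ticket for every $f\in\mathcal F_{d,\ell}$. Suppose $d\ge4$ and $d\ge\ell(p+R)\log(\kappa R)\log d$.*

*(a) If $\log\kappa\ge C(p+\log d)$, then $N^*=\Theta\big(\ell d^2\,\Phi(\min\{R,\log\kappa\})\big)$.*

*(b) If $\kappa=2^p$ and $p\ge\log(\ell dR)$, then $N^*=\Theta(\ell d^2(p+R))$. A random network attains this with probability at least $1-2^{-p}$.*

*Proof.* In both cases, the second term of the minimum in Theorem 3 is $\Omega(\ell(p+R))$. Multiplying $B$ by a constant changes $\Phi(B)$ by at most a constant factor. This gives the lower bounds. For the upper bounds, use Theorem 4(b) with $B=\min\{R,c\log\kappa\}$ and Theorem 4(a) with $n=\lceil CKp\rceil$. ∎

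**Remark 1.** The constraint $\|\mathbf W_i\|_{\rm op}\le1$ of [1] changes only the constants in Theorems 2 and 3, provided $p+R\ge4t$, where $t=\lceil\log d\rceil$. Decrease the larger of $p,R$ by $t$, and multiply the hard targets for that format by $2^{-t}$ in every layer. The resulting matrices lie in $F^{d\times d}$ and have norm at most 1. The change of scale can be absorbed into the last layer of $g$.

Both constructions use the block-diagonal pruning of [4].

**Lemma 1** (Representing weights one at a time). *Prune the odd layers of a network as in Theorem 4 so that each neuron $k$ reads one coordinate, with weight $u_k$. Let $v_{ik}$ be its outgoing weights. Suppose that, for every target weight $w$ from $j$ to $i$ and for each sign, $w$ is a subset sum of the products $v_{ik}u_k$ for which $k$ reads $j$ and $u_k$ has that sign. Suppose also that every term used has magnitude at most $\kappa|w|$. Then the network contains a $(0,\kappa)$-ticket equal to $f$.*

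*Proof.* Keep the even-layer edges used in these sums. For a nonzero coordinate, exactly one sign class is active. Each pair of layers therefore computes the corresponding $\mathbf W_i$, so $\hat g=f$.

Let $\mathbf x$ have no zero coordinate. Group the active paths of $\hat g$ by their input and their even-layer neurons. These form an active path of $f$. The sum over a group factors as the product of the target weights on that path. Requiring the use of $e$ replaces one factor by a single term or by zero. Summing over groups gives $J_{\hat g}=J_f$ and $|J^e_{\hat g}|\le\kappa\bar J_f$. ∎

*Sketch of proofs of Theorems 2–4.* Draw target entries from $\nu$. Every sufficiently large submatrix then contains many zeros. This prevents a neuron from both reading many inputs and affecting many outputs. With two random layers, the reason is that its ReLU kink could not be cancelled. At greater depth, the reason is conditioning.

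We record the sparse side of each neuron, using a small fraction of a bit per target weight. Given the record, the target is approximated by an affine function of the mask. Theorem 1 and a union bound give the lower bounds (Appendix B). For the upper bounds, we represent each weight digit by digit (Appendix C). ∎

### 4.1 Uniform Grids and Powers of Two as Special Cases

If $R=O(p)$, then $\Phi(R)=\Theta(\log(1/\delta))$, the factor of [1]. For much larger $R$, Corollary 1(b) says that floating-point weights cost as much as the full $(p+R)$-bit uniform grid containing them.

Coarser accuracy does not remove the cost of the exponent. Taking $p=1$ in Theorem 2 gives a factor $\Omega(R/\log(2+R))$ for wide layers. Here the target entries are zero or powers of two, and the permitted relative error is $1/8$.

### 4.2 The Conditioning Hypothesis

If edge $e$ has weight $\omega_e$, then $J^e_{\hat g}=\omega_e\,\partial J_{\hat g}/\partial\omega_e$, with the activation pattern held fixed. Thus $\kappa$ is a componentwise condition number: to first order, a rounding error at one edge loses at most $\log\kappa$ bits.

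Definition 2 also forbids producing a zero of $\bar J_f$ by cancellation. This can be relaxed. The proof of Theorem 3 permits additive slack $\mu/(128d^6)$ in both inequalities. If $R\ge C\log(\kappa d)$, we may apply it to the subformat with $\lceil R/2\rceil$ exponent values, whose slack exceeds $\kappa\mu$. The theorem then holds with $\bar J_f+\mu$ in place of $\bar J_f$, so errors at the underflow threshold are allowed.

## 5 Conclusion

The bit-count rule of [1] does not extend from uniform grids to floating point. For two random layers, and for well-conditioned tickets at any depth, the cost is nearly linear in the number of exponent values.

The bounds are asymptotic, and their constants are too weak to give a numerical prediction for FP8. They concern exact or relative accuracy and leave the known absolute-error guarantees intact. Beyond depth two, we do not know whether the conditioning hypothesis can be removed, or whether closeness of Jacobians can be replaced by closeness of outputs.

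## A Subset Sum Results

We prove both parts of Theorem 1 together. By Hoeffding's inequality, $\mathbf w$ has at least $0.4n$ nonzero coordinates, except with probability $e^{-n/50}$.

If $R<36$, let the nonzero part of $\nu$ be uniform on the positive elements of $S_\delta$. Given a support of size at least $0.4n$, the target is uniform on at least $2^{0.4pn}$ vectors. Each $\mathbf s$ matches at most one of them, and $N\le0.0036pn$. The theorem follows in this case.

Assume now that $R\ge36$, and rescale so that $\mu=1$.

**The distribution.** Put
$$\lambda=p+36,\qquad\Lambda=2^\lambda,\qquad k=\lfloor(p+R)/\lambda\rfloor,\qquad \mathcal D=\{z2^t:2^{p-1}<z\le2^p,\ 4\le t\le35\}.$$
Then $|\mathcal D|=2^a$ with $a=p+4$. We have $a\le\lambda\le8a$ and $k\lambda\ge(p+R)/2$. The elements of $\mathcal D$ lie in $(8/\delta,\Lambda/2]$, and
$$\xi'-\xi\ge\delta\xi'>8\quad\text{for }\xi<\xi'\text{ in }\mathcal D.\tag{2}$$

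Independently for each $j$, set $r_j=*$ and $w_j=0$ with probability $1/2$. Otherwise choose $r_j\in\{0,\dots,k-1\}$ and $\xi_j\in\mathcal D$ uniformly, and set $w_j=\xi_j\Lambda^{r_j}$. This lies in $F$, since $35+\lambda(k-1)\le R-1$. Let $Z=\{j:r_j=*\}$.

**The cost of a coordinate.** Let $B=R$ in part (a) and $B=\log(\kappa N)$ in part (b). With $L=\lfloor2+B/p\rfloor$, the hypothesis gives
$$N\log L\le10^{-4}n(p+R).\tag{3}$$
Let $\mathbf U$ be uniform on $\{1,\dots,L\}^N$, and let $\mathbf Y=\mathbf A\mathbf U$. All entropies are computed with $\mathbf r$ fixed. Put $G_j=(\lfloor Y_i\rfloor:i\in Z,\ i<j)$, and for $j\notin Z$ let
$$h_j=H\big(\lfloor Y_j/\Lambda^{r_j}\rfloor\ \big|\ \lfloor Y_j/\Lambda^{r_j+1}\rfloor,\ G_j\big).$$

In part (b), call column $e$ *alive* at $j$ if $A_{ie}=0$ for all $i\in Z$ with $i<j$. Let $n_j$ count the columns alive at $j$ with $A_{je}\ne0$. For $j\notin Z$, call an alive column *visible* at $j$ if
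$$\Lambda^{r_j}/N\le|A_{je}|\le\kappa\Lambda^{r_j+1},$$
and let $m_j$ count the visible columns. In part (a), set $m_j=n_j=0$. The *cost* of $j\notin Z$ is
$$\chi_j=\min\{1,\ (h_j+2m_j/L)/\lambda\}.$$
It depends only on $r_1,\dots,r_j$.

**Lemma 2.** *With probability at least $1-2^{-n/400}$, we have $\sum_{j\notin Z}\chi_j\le n/160$.*

*Proof.* With $r_1,\dots,r_{j-1}$ fixed, let $\gamma_j\in[0,1]$ be the average of $\chi_j$ over the $k$ choices $r_j\ne*$. By the chain rule, the $k$ values of $h_j$ sum to at most $H(\lfloor Y_j\rfloor\mid G_j)$. A column is visible for at most $\lfloor2+B/\lambda\rfloor\le L$ choices of $r_j$. Hence
$$k\lambda\gamma_j\le H(\lfloor Y_j\rfloor\mid G_j)+2n_j.$$

Sum this over $j\in Z$. The entropies add up to at most $H(\mathbf U)=N\log L$. Also $\sum_{j\in Z}n_j\le N$, because a column counted at $j\in Z$ is not alive afterwards. By (3),
$$\sum_{j\in Z}\gamma_j\le\frac{3N\log L}{k\lambda}\le6\cdot10^{-4}n.$$

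Define $T_j=2^{-\gamma_j}$ if $j\in Z$, and $T_j=(3/2)^{\chi_j}$ otherwise. Convexity gives
$$\mathbb E[T_j\mid r_1,\dots,r_{j-1}]\le\tfrac12(1-\gamma_j/2)+\tfrac12(1+\gamma_j/2)=1.$$
Thus $\mathbb E\prod_jT_j\le1$. By Markov's inequality, the failure probability is at most $(3/2)^{-n/160}\,2^{0.0006n}\le2^{-n/400}$. ∎

**Lemma 3.** *Fix $\mathbf r$. Let $\Xi$ be the set of $\xi=(\xi_j)_{j\notin Z}$ for which $\mathbf w$ has a match, required to be $\kappa$-bounded in part (b). If $\Xi\ne\emptyset$, then*
$$\log|\Xi|\le n+an/20+\lambda\sum_{j\notin Z}\chi_j.$$

*Proof.* **Step 1: Removing small columns.** Call $j\notin Z$ *cheap* if $\chi_j<1$. In part (a), let $E$ contain all columns. In part (b), let it contain those visible at some cheap coordinate. Since $L\ge(p+R)/p$ in part (a), both parts satisfy
$$2|E|/L\le an/20+\sum_{j\text{ cheap}}2m_j/L.\tag{4}$$

For each $\xi\in\Xi$, choose a match and set its entries outside $E$ to zero. Call the result $\mathbf s(\xi)$, and write $\mathbf y=\mathbf y(\mathbf s(\xi))$.

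A column used by a $\kappa$-bounded match vanishes on $Z$, so it is always alive. It also satisfies $|A_{je}|\le\kappa\Lambda^{r_j+1}$ for $j\notin Z$. Every removed column therefore has $|A_{je}|<\Lambda^{r_j}/N$ at every cheap $j$. In both parts, it follows that
$$|y_j|\le\tfrac14\quad(j\in Z),\qquad|y_j/\Lambda^{r_j}-\xi_j|\le\delta\xi_j/4+1\quad(j\text{ cheap}).$$
For cheap $j$, this gives $0<y_j<\Lambda^{r_j+1}$. By (2), any interval of length $\Lambda^{r_j}$ containing $y_j$ determines $\xi_j$.

**Step 2: Hiding the match.** Let $\xi$ be uniform on $\Xi$ and independent of $\mathbf U$. Put $\mathbf U'=\mathbf U+\mathbf s(\xi)$. This vector takes at most $(L+1)^{|E|}L^{N-|E|}$ values, and $H(\mathbf U'\mid\xi)=N\log L$. Hence
$$I(\xi;\mathbf U')\le|E|\log(1+1/L)\le2|E|/L.$$

**Step 3: Decoding.** Let $Q$ list $\lfloor Y_j\rfloor$ for $j\in Z$ and $\lfloor Y_j/\Lambda^{r_j+1}\rfloor$ for cheap $j$. Let $P$ list $\lfloor Y_j/\Lambda^{r_j}\rfloor$ for cheap $j$.

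We have $\mathbf Y=\mathbf A\mathbf U'+\mathbf b-\mathbf y$. By Step 1, each entry of $Q$ has at most two possible values given $\mathbf U'$, so $H(Q\mid\mathbf U')\le n$. Since $Q$ contains every $G_j$, we have $H(P\mid Q)\le\sum_{j\text{ cheap}}h_j$. Finally, $(\mathbf U',P)$ determines $\xi_j$ at every cheap coordinate, and each remaining $\xi_j$ has entropy at most $\lambda$. Therefore
$$H(\xi)\le\frac{2|E|}L+n+\sum_{j\text{ cheap}}h_j+\lambda\,|\{j\notin Z:\chi_j=1\}|.$$
Substituting (4) proves the lemma. ∎

*Proof of Theorem 1.* Suppose that $\mathbf r$ satisfies the conclusion of Lemma 2 and that $|Z|\le0.6n$. Since $a\ge5$ and $\lambda\le8a$, Lemma 3 gives $|\Xi|\le2^{0.3an}$. The vector $\xi$ defining $\mathbf w$ is uniform on at least $2^{0.4an}$ values. The total probability of a match is at most
$$e^{-n/50}+2^{-n/400}+2^{-n/2}\le3\cdot2^{-n/400}.\qquad∎$$

## B SLTH Lower Bounds

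By decreasing $c$, we may assume that $d$ exceeds any fixed constant. Put $\tau=\lceil32\ln d\rceil$. Call a matrix *regular* if more than a quarter of the entries of every $\tau\times\tau$ submatrix are zero. By averaging, the same holds for larger submatrices. By Hoeffding's inequality, a matrix of size at most $d\times d$ with independent entries from $\nu$ is irregular with probability at most
$$d^{2\tau}e^{-\tau^2/8}\le d^{-2\tau}.$$

### B.1 Proof of Theorem 2

**Step 1: Proportional rows.** Let $t=\lceil6qd\rceil+\tau$. Two distinct rows of $\mathbf M_1$ are proportional, with nonzero entries, on a given set of $t+1$ coordinates with probability at most $q^t$. To see this, condition on one row and on one entry of the other. Since $m\le d^2$, the probability that this happens anywhere is at most
$$m^2d\binom dtq^t\le d^5\,2^{-t}\le d^{-2}.$$
Fix $\mathbf M_1$ for which it does not happen, and fix $\mathbf M_2$.

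**Step 2: Every neuron has a sparse side.** Suppose a pruning satisfies (1) for a regular $\mathbf W$. Let $\mathcal J_k$ and $\mathcal I_k$ be the supports of the pruned incoming and outgoing weights of neuron $k$. Let $Z_i$ be the zero set of row $i$ of $\mathbf W$.

By (1), output $i$ vanishes identically on $\mathbb R^{Z_i}$. If $i\in\mathcal I_k$ and $\mathcal J_k\cap Z_i\ne\emptyset$, neuron $k$ contributes a kink along a hyperplane of this space. Another neuron must have the same hyperplane, since otherwise the sum would be nondifferentiable at a generic point of it. The two rows of $\mathbf M_1$ are then proportional, with nonzero entries, on $\mathcal J_k\cap Z_i$. Hence $|\mathcal J_k\cap Z_i|\le t$.

The submatrix $\mathcal I_k\times\mathcal J_k$ thus has at most $t$ zeros per row. Regularity forces $|\mathcal I_k|<\tau$ or $|\mathcal J_k|<4t$.

**Step 3: Reduction to subset sum.** For each neuron, record a side whose support has size less than $4t$, together with that support. The logarithm of the number of records is at most
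$$Cm\big(qd\log(1/q)+\log^2d\big).$$
The function $x\mapsto(p+x)/\log(2+x/p)$ is increasing. Since $R\le1/q$ and $p\le\log(1/q)$, it follows that $\Phi(R)\le C/(q\log(1/q))$. For small $c$, there are therefore at most $2^{d^2/800}$ records.

Given a record, the $d^2$ values
$$\hat g(\mathbf e_j)_i=\sum_k(\mathbf S_2)_{ik}(\mathbf M_2)_{ik}\,(\mathbf S_1)_{kj}\,\sigma\big((\mathbf M_1)_{kj}\big)$$
are linear in the remaining $md$ mask bits. By (1), these bits match $\mathbf W$.

Draw $\mathbf W$ from $\nu^{d\times d}$. By Theorem 1(a), a pruning satisfying (1) exists with probability at most $d^{-2\tau}+3\cdot2^{-d^2/800}<1$. ∎

### B.2 Proof of Theorem 3

Let $d'=\lfloor d/4\rfloor$. In the next lemma, all Jacobians are restricted to the first $d'$ inputs and outputs.

**Lemma 4** (Reducing a network to subset sum). *Let $g$ have $N\le d^3$ weights and $V$ neurons, and put $\eta=\mu/(128N^2)$. There is a family $\mathcal L$ of instances $\{0,1\}^N\to\mathbb R^{d'\times d'}$ with*
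$$\log|\mathcal L|\le CV\,(p+\log(\kappa dR))\log d$$
*and the following property. Let $\mathbf W\in F^{d'\times d'}$ be nonnegative and regular. Suppose that, at some input, the pruning with mask $\mathbf s$ satisfies*
$$|J-\mathbf W|\le\tfrac\delta8\mathbf W+\eta,\qquad|J^e|\le\kappa\mathbf W+\eta\quad\text{for all }e.$$
*Then $\mathbf s$ is a $2\kappa$-bounded match of $\mathbf W$ in some instance of $\mathcal L$.*

*Proof.* **Step 1: A path identity.** In the pruned network at the given input, let $\alpha_u(j)$ sum the values of active paths from input $j$ to neuron $u$. Let $\beta_u(i)$ do the same for paths from $u$ to output $i$. Both vanish at inactive hidden neurons. For an edge $e=(u,v)$ of weight $\omega_e$, and for a hidden neuron $v$,
$$J^e_{ij}=s_e\omega_e\alpha_u(j)\beta_v(i),\qquad J^v_{ij}:=\alpha_v(j)\beta_v(i)=\sum_{e\text{ into }v}J^e_{ij}.$$
In particular, $|J^v|\le N(\kappa\mathbf W+\eta)$.

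Let $\mathcal A_u$ and $\mathcal B_u$ index the $\tau$ entries of largest magnitude in $\alpha_u$ and $\beta_u$. Fix $(i,j)$, and regard a hidden neuron $v$ as the pair $(v,v)$. Call a pair $(u,v)$ a *head* if $j\in\mathcal A_u$ and $i\in\mathcal B_v$, and a *tail* if neither holds. Then
$$\mathbb 1_{\rm head}-\mathbb 1_{\rm tail}=\mathbb 1[j\in\mathcal A_u]+\mathbb 1[i\in\mathcal B_v]-1.$$
Along a path from $j$ to $i$, sum this expression over the edges and subtract its sum over the hidden neurons. The result telescopes to 1, because $j\in\mathcal A_j$ and $i\in\mathcal B_i$. Summing over active paths, weighted by their values, gives
$$J_{ij}=\sum_{\text{head }e}J^e_{ij}-\sum_{\text{head }v}J^v_{ij}-\sum_{\text{tail }e}J^e_{ij}+\sum_{\text{tail }v}J^v_{ij}.$$

**Step 2: Tails are negligible.** For a tail $(u,v)$, regularity provides a zero of $\mathbf W$ at some $(i',j')\in\mathcal B_v\times\mathcal A_u$. In magnitude, the term at $(i,j)$ is at most the corresponding term at $(i',j')$, which is at most $N\eta$. There are at most $2N$ terms, so the tails contribute at most $2N^2\eta$.

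**Step 3: Rounding the heads.** Put $\theta=\mu/(64N)$ and $\rho=\delta/(64\kappa N^2)$. Call the numbers $\theta(1+\rho)^h\le2\kappa N$, for integers $h\ge0$, *thresholds*. Let $[z]$ denote rounding toward zero onto the set consisting of zero and the signed thresholds. Then $|[z]-z|\le\theta+\rho|z|$ whenever $|z|\le2\kappa N$.

Holding $\alpha$ and $\beta$ fixed, define the instance
$$\mathbf y(\mathbf s')_{ij}=\sum_{\text{head }e=(u,v)}s'_e\,[\omega_e\alpha_u(j)\beta_v(i)]-\sum_{\text{head }v}[\alpha_v(j)\beta_v(i)].$$
At $\mathbf s'=\mathbf s$, each contributing term has magnitude at most $N(\kappa W_{ij}+\eta)\le2\kappa N$ before rounding. Therefore
$$|\mathbf y(\mathbf s)_{ij}-W_{ij}|\le\tfrac\delta8W_{ij}+\eta+2N^2\eta+2N\theta+2N^2\rho(\kappa W_{ij}+\eta)\le\tfrac5{32}\delta W_{ij}+\tfrac1{16}\mu,$$
so $\mathbf s$ is a match. If $W_{ij}>0$, every kept coefficient has magnitude at most $\kappa W_{ij}+\eta\le2\kappa W_{ij}$. If $W_{ij}=0$, every kept coefficient rounds to zero, since $\eta<\theta$. Thus the match is $2\kappa$-bounded.

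**Step 4: Counting instances.** There are at most $(3d)^{2V\tau}$ choices for the sets $\mathcal A_u,\mathcal B_u$ and the signs of the entries they index. Fix these. The logarithms of the nonzero magnitudes form a point in a space of dimension $D\le2V\tau$.

Comparing a head product with a threshold tests this point against a hyperplane. The instance is determined by $T$ such tests, where
$$T\le2N\tau^2\big(1+\rho^{-1}\log(2\kappa N/\theta)\big),\qquad\text{so}\qquad\log T\le C(p+\log(\kappa dR)).$$
An arrangement of $T$ hyperplanes in $\mathbb R^D$ has at most $\sum_{i\le D}2^i\binom Ti\le(2T+1)^D$ sign vectors. This gives the stated bound. ∎

*Proof of Theorem 3.* Suppose the bound fails. Then $N\le d^3$.

The target with all $\mathbf W_i=\mathbf I$ has $J_f=\bar J_f=\mathbf I$ on the positive orthant. The Jacobian of its ticket is strictly diagonally dominant there, so it has rank $d$. Every layer of $g$ therefore has at least $d$ neurons, which gives $V\le2N/d$. For small $c$, Lemma 4 yields $|\mathcal L|\le2^{d'^2/800}$.

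Let $\ell'=\min\{\max\{\ell-1,1\},d'\}$. Draw $d'\times d'$ matrices $\mathbf W^{(1)},\dots,\mathbf W^{(\ell')}$ with independent entries from $\nu$. All of them are regular with probability at least $1/2$.

If $\ell=1$, take the target $\mathbf W^{(1)}$, padded with zeros. Otherwise take a target that, for positive $(\mathbf x,\mathbf z)\in\mathbb R^{d'}\times\mathbb R^{\ell'}$, computes
$$f(\mathbf x,\mathbf z)=\sum_{t=1}^{\ell'}\sigma\big(\mathbf W^{(t)}\mathbf x-z_t\mathbf 1\big).$$
Hidden layer $t\le\ell'$ holds $\mathbf x$, $\mathbf z$, the $t$-th summand, and the sum of the earlier summands. Later layers complete and carry the sum. This uses at most $4d'$ neurons per layer, so $f\in\mathcal F_{d,\ell}$ after padding.

For each $t$, consider the open set where $\mathbf x\in(1,2)^{d'}$, $0<z_t<\mu$, and $z_{t'}>2d$ for $t'\ne t$. On this set, the $d'\times d'$ blocks of $J_f$ and $\bar J_f$ both equal $\mathbf W^{(t)}$.

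Suppose all the matrices are regular, and apply Lemma 4 to the ticket for $f$ at a generic point of each set. The mask is the same at all these points. Stacking the resulting instances, we obtain a $2\kappa$-bounded match of all $n=\ell'd'^2$ random entries, in one of at most $2^{n/800}$ fixed instances.

Let $B'=\min\{R,\log(2\kappa N)\}$. Then $B'\le4B$, so $\Phi(B')\ge\Phi(B)/2$. For small $c$,
$$N\le c\,d^2\min\{\ell,d\}\,\Phi(B)\le10^{-4}n\,\Phi(B').$$
One of the two parts of Theorem 1 applies. Such a match therefore exists with probability at most $3\cdot2^{-n/800}<1/2$, a contradiction. ∎

## C Matching Constructions

### C.1 Random Weights

We use a version of the volume argument of [1, 9, 10].

**Lemma 5.** *Let $I=\{-M,\dots,M\}$ and $T=2M+1$. Suppose $X_1,\dots,X_n$ are independent, and each takes every nonzero value in $I$ with probability at least $\theta/T$. Then every element of $I$ is a subset sum with probability at least $1-4M^2e^{-\theta n/96}$.*

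*Proof.* Let $\Sigma_0=\{0\}$ and $\Sigma_{t+1}=\Sigma_t\cup((\Sigma_t+X_{t+1})\cap I)$. Condition on $\Sigma_t$, and put $v=|\Sigma_t|$.

For $x\in\Sigma_t$ and $y\in I\setminus\Sigma_t$, consider the integer paths $x,x',y',y$ with $|x'|,|y'|\le M/2$, $xx'\ge0$ and $yy'\ge0$. There are at least $v(T-v)T^2/16$ such paths. All their steps have length at most $M$, and each path has a step leaving $\Sigma_t$. A given step lies on at most $3T^2$ paths. Hence at least $v(T-v)/48$ steps of length at most $M$ leave $\Sigma_t$.

The gain $G=|\Sigma_{t+1}|-v$ thus satisfies $\mathbb EG\ge\theta v(T-v)/(48T)$. Since $G\le v$, the potential $\phi=T/v-1$ decreases by at least $TG/(2v^2)$. This decrease has mean at least $\theta\phi/96$. Initially $\phi=2M$, and $\phi\ge1/(2M)$ unless $I$ is covered. Markov's inequality finishes the proof. ∎

*Proof of Theorem 4(a).* Assign $n$ neurons to each input coordinate, and put $M=2^p$. Fix a target edge, a sign, and $t<K$. In the notation of Lemma 1, set $X_k=v_{ik}u_k/\delta^{t+1}$ if $u_k$ has that sign and $|v_{ik}|=\delta^t$. Otherwise set $X_k=0$.

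Lemma 5 applies with $\theta=1/(2K)$. A union bound over the $2K\ell d^2$ choices shows that, with the stated probability, all these families cover $\{-M,\dots,M\}$.

Every $w\in F$ can be written as $\pm\sum_{t<K}z_t\delta^{t+1}$ with integers $0\le z_t\le M$. Represent each nonzero summand using its own family. The terms used for position $t$ have magnitude at most $\delta^t\le2^p|w|$. Lemma 1 applies. ∎

### C.2 Designed Weights

The logarithmic saving comes from letting many digit positions share one list of numbers.

**Lemma 6.** *Let $h$ be a sufficiently large integer, and put $b=\lfloor h/4\rfloor$. Given at most $2^{h-1}$ reals $c_a$, there is a list of $2^{h+1}$ reals, each of magnitude at most $2^b\max_a|c_a|$, whose subset sums include $zc_a$ for every $a$ and every integer $|z|\le2^b$.*

*Proof.* For large $h$, at least half of the vectors in $\mathbb F_2^h$ have Hamming weight in $(0.49h,0.51h)$. Index the given reals by distinct such vectors $a$.

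By the Gilbert–Varshamov bound for linear codes, the zero coordinates of $a$ support a subspace $H_a$ of dimension $b$ and minimum distance at least $0.02h$. Indeed, $0.49(1-H_2(0.041))>0.36$, where $H_2$ is the binary entropy function. Every vector of $a+H_a$ other than $a$ has weight above $0.51h$. Thus $a$ is the only index in this coset.

Take the list $\pm X(v)$ for $v\in\mathbb F_2^h$, where
$$X(v)=2^{b-h}\sum_ac_a(-1)^{a\cdot v}.$$
For every coset $\Gamma$ of $H_a^\perp$,
$$\sum_{v\in\Gamma}(-1)^{a\cdot v}X(v)=2^{b-h}\sum_{a'}c_{a'}\sum_{v\in\Gamma}(-1)^{(a+a')\cdot v}=c_a,$$
because the inner sum vanishes unless $a'\in a+H_a$. There are $2^b$ disjoint cosets. Use $|z|$ of them, reversing the signs if $z<0$. ∎

*Proof of Theorem 4(b).* We construct a list of $O(\Phi(B))$ reals that represents every $w\in F$ using terms of magnitude at most $2^{C(p+B)}|w|$. Put $h=\lfloor\frac12\log(2+B/p)\rfloor$. If $h$ is below the constant of Lemma 6, take the list $\pm2^t\mu$ for $0\le t<p+R$.

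Otherwise write $|w|/\mu$ in base $2^b$, using $P=\lceil(p+R)/b\rceil$ positions. Its nonzero digits occupy at most $\Delta=\lceil p/b\rceil+1$ consecutive positions. Split each residue class of positions modulo $\Delta$ into runs of $2^{h-1}$ consecutive members, the last possibly shorter. Each run contains at most one nonzero digit of $w$. Apply Lemma 6 to the place values in each run, and concatenate the lists. Then every $w\in F$ is a subset sum.

There are at most $\Delta+P/2^{h-1}$ runs, and
$$2^h\Delta b\le2^h(p+2b)\le p\,4^h\le2p+B.$$
The list therefore has length at most $2^{h+1}\Delta+4P=O((p+R)/b)=O(\Phi(B))$. Place values within a run differ by a factor of at most $2^{2p+B}$. Hence every term used has magnitude at most $2^{b+2p+B}|w|$.

Finally, for each input coordinate and each number $X$ in the list, create two neurons. The first has incoming weight $1$ and all outgoing weights $X$. The second has incoming weight $-1$ and all outgoing weights $-X$. Lemma 1 gives the required tickets. ∎
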